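# How Much Can Token Weighting Learn on a KL Budget? Sharp Oracle Guarantees at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-dependent weighting aims to make supervised fine-tuning learn from an expert while staying close to the base model. Sabbaghi et al. (2026) prove that their rule, InfoSFT, nearly matches an oracle that knows the expert probabilities, provided that every demonstration has base likelihood at most a small number $d$. That guarantee places no limit on the KL divergence of the update from the base model.

We extend it to every KL budget $B$ with the same additive gap. We then determine, as $d\to0$, the largest fraction of the same-budget oracle's gain that any weighting rule can guarantee. This fraction tends to one if and only if $B/d\to\infty$, and below that threshold it decays as $(B/d)^{1/6}$. We find the exact leading constants on both sides, give explicit rules that attain them, and characterize the limit at the threshold. Rescaling InfoSFT does not suffice: at $B=d^\gamma$ with $0<\gamma<1$, it can lose a fraction $\gamma$ of the gain, whereas our rules lose $O(1/\log(1/d))$.

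## 1 Introduction

Supervised fine-tuning (SFT) moves a language model toward expert demonstrations, and the size of the move, measured in KL divergence, is an empirical predictor of forgetting (Shenfeld et al., 2025). Weighting rules such as DFT (Wu et al., 2025) decide how this movement is shared among the samples.

Sabbaghi et al. (2026) compare such rules in a one-step proximal model. Let $q$ and $p$ be the probabilities of a demonstration under the base model and the expert, let $\bar p=\mathbb E[p]$, and let $H$ be the binary entropy. Their main result, Lemma 4.2, assumes $q\le d\le \bar p/e^2$. It shows that InfoSFT is within $H(\bar p)-\mathbb E H(p)$ of an oracle that knows $p$, and so obtains a fraction $1-O(\log(e/\bar p)/\log(1/d))$ of the oracle's gain.

Two issues remain. **(i)** The lemma concerns a single operating point, at which the update spends about $\bar p\log(1/d)$ nats or more. Its comparison with SFT and DFT fixes the regularization coefficient, not the divergence spent. **(ii)** It has no converse, so it does not say what the best rule could achieve. This leads to the question:

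> *When a weighting rule and the oracle have the same KL budget, how much of the oracle's gain can the rule guarantee?*

The table shows the answer for $B=d^\gamma$, with $\gamma\in(0,1)$ and $\bar p$ fixed and with $1/d\to\infty$ through the integers.

| Rule | Worst-case fraction of the oracle's gain |
|---|---|
| SFT or DFT, optimally rescaled | $0$ |
| InfoSFT, optimally rescaled | at most $1-\gamma+o(1)$ |
| Uniform rule of Section 2, and the best possible rule | $1-\dfrac{(1+o(1))\log(1/\bar p)}{(1-\gamma)\log(1/d)}$ |

**Our contributions** are the following.

- **A guarantee at every budget.** A projected form of InfoSFT stays within $H(\bar p)-\mathbb EH(p)$ of the same-budget oracle for all $B$, with no assumption on $q$ (Theorem 3.1).
- **The optimal ratio.** We determine the best worst-case ratio, with sharp constants, for every scaling of $B$ with $d$ (Theorem 3.3). The converse also covers learners that inspect the whole base distribution.
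- **Comparisons at equal divergence.** With the correct calibration, the projected rule strictly beats every other rule within its budget. Rescaled SFT, DFT and InfoSFT can fall far short of it (Proposition 3.5).

### 1.1 Related Work

**Token weighting.** DFT weights a token by its likelihood, and PriFT (Wang et al., 2026) uses statistics of a frozen pretrained model. The closest work is InfoSFT, from which we take the model, the measure of progress and the oracle.

**Soft targets.** Xie et al. (2026) interpret token weights as target distributions, and Gu et al. (2026) obtain a target by tilting the demonstrated token. SoFT (Jing et al., 2026) makes the smallest KL change that lifts this token to a probability floor. We also parametrize updates by their targets.

**Trust regions.** Per-state KL constraints appear in TRPO (Schulman et al., 2015), and Mao et al. (2026) impose a per-sample constraint on a self-distillation teacher. Our uniform rule applies that idea to the InfoSFT target. What we add is its oracle guarantee and the matching converse. We know of no earlier minimax analysis of this problem.

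**The value of information.** Barron and Cover (1988) bound the loss from optimizing a logarithmic objective under a wrong distribution by a relative entropy. Theorem 3.1(a) adapts their argument.

## 2 Method

We first rewrite weights as target probabilities, and then define two budget-aware rules. Logarithms are natural, and $\mathrm{kl}(a,b)$ is the KL divergence between Bernoulli laws with means $a$ and $b$.

**Weights as targets.** Draw a prompt $x$ and an expert response $y^*\sim p^*(\cdot\mid x)$. Put
$$q=\pi_0(y^*\mid x),\qquad p=p^*(y^*\mid x),\qquad \bar p=\mathbb E[p],\qquad \bar p(q)=\mathbb E[p\mid q].$$
At the token level, $x$ is a prefix and $y^*$ is the next token.

The proximal update with reward $\Omega\,\mathbf 1\{y=y^*\}$ and KL coefficient $\beta$ is $\pi(y)\propto\pi_0(y)e^{u\mathbf 1\{y=y^*\}}$, where $u=\Omega/\beta$. It is determined by its *target* $r=\pi(y^*)\in(0,1)$, since
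$$u=\operatorname{logit}r-\operatorname{logit}q .$$
SFT has $u\propto1/q$, DFT has constant $u$, and InfoSFT has $r\equiv\bar p$.

**The projected rule.** Fix a calibration $m=m(q)\in(0,1)$, by default $m\equiv\bar p$. For $\lambda\ge0$, take the $r$ between $q$ and $m$ that solves
$$\boxed{\,m-r=\lambda\,r(1-r)\,(\operatorname{logit}r-\operatorname{logit}q)\,}\tag{2.1}$$
If $m=q$, then $r=q$. Otherwise, the value of $\lambda$ given by (2.1) increases strictly and continuously from $0$ to $\infty$ as $r$ moves from $m$ to $q$. So $r$ is unique, is continuous in $\lambda$, and tends to $q$ as $\lambda\to\infty$.

Take $\lambda=0$ if $\mathbb E\,\mathrm{kl}(m,q)\le B$. Otherwise choose $\lambda$ so that $\mathbb E\,\mathrm{kl}(r,q)=B$. With $\lambda=0$ and $m\equiv\bar p$, this rule is InfoSFT.

**The uniform rule.** Suppose $q\le d<\bar p$. For a *level* $0\le c\le\mathrm{kl}(\bar p,d)$, define $r_c(q)\ge q$ by
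$$\boxed{\,\mathrm{kl}(r_c(q),q)=c\,}\tag{2.2}$$
The uniform rule is $r_B$. It spends the same divergence on every sample.

## 3 Theory: Optimality at Every Budget

### 3.1 Problem Formulation

An *instance* consists of a prompt distribution, a base model and an expert on finite sets, with $0<q<1$ and $\bar p<1$. An *update* is a target $s=s(x,y^*)\in(0,1)$. A *rule* is an update that depends only on $q$.

An update multiplies $\pi_0(y^*)$ by $s/q$ and all other probabilities by $(1-s)/(1-q)$. It therefore reduces $\mathrm{KL}(p^*\|\pi)$ by
$$g(p,q,s)=p\log\frac sq+(1-p)\log\frac{1-s}{1-q},$$
and it has $\mathrm{KL}(\pi\|\pi_0)=\mathrm{kl}(s,q)$. Define the gain, the cost, and the oracle value at budget $B\in(0,\infty]$ by
$$G(s)=\mathbb E\,g(p,q,s),\qquad K(s)=\mathbb E\,\mathrm{kl}(s,q),\qquad G^*=\sup_{\text{updates }s:\ K(s)\le B}G(s).$$
In the notation of Sabbaghi et al., $G=-\mathbb E[\Delta\mathrm{KL}]$, and their oracle is the case $B=\infty$.

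For $0<d<\bar p<1$, the *optimal ratio* is
$$\rho(\bar p,d,B)=\inf_{\text{instances}:\ \mathbb E p=\bar p,\ q\le d}\ \ \sup_{\text{rules }r:\ K(r)\le B}\ \frac{G(r)}{G^*}.$$

We write
$$\tau=\max\{t\in[d,\bar p]:\mathrm{kl}(t,d)\le B\},\qquad \Lambda=\log(\tau/d).$$
For $v\ge0$ we also use
$$\phi(v)=(v-1)e^v+1,\qquad \psi=\phi^{-1},\qquad \kappa=\min_{v>0}\frac{\phi(v)}{v^3}\approx0.955 .$$

### 3.2 Near-optimality under a Budget

**Theorem 3.1 (The projected rule is near-oracle at every budget).** *Let $r$ be the projected rule, on any instance and for any $B\in(0,\infty]$.*

*(a) We have $G^*-G(r)\le\mathbb E\,\mathrm{kl}(p,m(q))$. In particular, for $m\equiv\bar p$,*
$$G^*-G(r)\le H(\bar p)-\mathbb EH(p).$$

*(b) Every rule $s$ with $K(s)\le B$ satisfies $G(s)-G(r)\le\mathbb E\,\mathrm{kl}(\bar p(q),m(q))$. If $m(q)=\bar p(q)$, then $G(s)<G(r)$ unless $s=r$ almost surely.*

*(c) Suppose $q\le d<\bar p$ and $m\equiv\bar p$. Then $G^*>0$ and $G^*\ge\bar p(\Lambda-1)$. If $\Lambda>1$, then*
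$$\frac{G(r)}{G^*}\ge1-\frac{H(\bar p)-\mathbb EH(p)}{\bar p(\Lambda-1)}\ge1-\frac{\log(e/\bar p)}{\Lambda-1}.$$
*Moreover $\Lambda\ge\min\{W(B/d),\log(\bar p/d)\}$, where $W$ is the inverse of $v\mapsto ve^v$.*

Taking $B=\infty$ recovers the near-oracle bounds of Sabbaghi et al. Part (c) gives a ratio tending to one as soon as $B/d\to\infty$, even if the budget tends to zero. The uniform rule also gives a guarantee below this threshold.

**Theorem 3.2 (The uniform rule).** *Suppose $q\le d<\bar p$ and $B\le\mathrm{kl}(\bar p,d)$.*

*(a)* $\displaystyle G^*-G(r_B)\le\bar p\log\Big(\frac1{\bar p}+\frac1{(1-\tau)\Lambda}\Big)+(1-\bar p)\log\frac1{1-\tau}.$

*(b) If $B\le d\le\bar p/e^2$, then $G(r_B)\ge\frac14(\bar p^2B/d)^{1/6}\,G^*$.*

### 3.3 The Optimal Ratio

The limit at the threshold is a finite-dimensional program. A *$b$-profile* is a finite list $(w_j,m_j,t_j)$ with
$$w_j>0,\quad \textstyle\sum w_j=1,\quad m_j\in[0,1],\quad \sum w_jm_j=\bar p,\quad t_j\ge b.$$
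Maximize $\sum_j w_jm_j\psi(z_jt_j)$ over $z\ge0$. Let $S$ be the maximum under the constraint $\sum w_jz_j\le1$, and let $S^*$ be the maximum under $\sum w_jm_jz_j\le1$. Let $\rho_0(b)$ be the infimum of $S/S^*$ over $b$-profiles with at most three entries.

**Theorem 3.3 (Main result).** *Fix $\bar p\in(0,1)$, let $d\to0$, and let $B=B(d)$.*

*(a) If $B/d\to\infty$, then*
$$1-\rho=(1+o(1))\,\frac{\bar p\log\frac1{\bar p}+(1-\bar p)\log\frac1{1-\tau}}{\bar p\,\log\big(\min\{B,1\}/d\big)}.$$

*(b) If $B/d\to b\in(0,\infty)$, then $\rho\to\rho_0(b)\in(0,1)$. Whenever $\psi(b)\ge4\log(2/\bar p)/\log(1/\bar p)$,*
$$\rho_0(b)=\frac{\psi(b)}{\psi(b/\bar p)} .$$

*(c) If $B/d\to0$, then, with $w_\star=\max\{\bar p,1/3\}$,*
$$\rho=(1+o(1))\left(\frac{54\,\kappa^2\bar p^2}{w_\star(1-w_\star)^2}\cdot\frac Bd\right)^{1/6}.$$

*In (a) and (c), the value is attained by explicit rules that use only $\bar p$, $d$, $B$ and the law of $q$.*

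In (a), the optimal rule is the uniform rule when $B\le\mathrm{kl}(\bar p,d)$, and the projected rule otherwise. In (c), it is (2.2) with at most two levels.

The exponent $1/6$ comes from two facts. The uniform rule always gains an amount $U\gtrsim\sqrt{B/d}$, and the oracle gains at most about $U+U^{2/3}$ on the same instance.

**Remark 3.4.** The upper bounds on $\rho$ hold for every learner that maps $(\pi_0(\cdot\mid x),y^*)$ to an arbitrary distribution. Thus entropies, ranks and margins of the base model do not improve the worst case. The proof is in Appendix A.3.

### 3.4 Comparison with Existing Rules

Consider four families indexed by $\eta\ge0$:

- SFT: $u=\eta/q$.
- DFT: $u=\eta$.
- InfoSFT: $u=\eta(\operatorname{logit}\bar p-\operatorname{logit}q)$.
- A common floor: $r=\max\{q,\eta\}$, with $\eta<1$.

For each family, restrict the supremum in the definition of $\rho$ to that family. The parameter $\eta$ may thus be tuned separately on every instance.

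**Proposition 3.5.** *Let $1/d$ be an integer, $d<\bar p$, and $B<\mathrm{kl}(\bar p,d)$. Then*
$$\rho_{\rm SFT}=\rho_{\rm DFT}=\rho_{\rm floor}=0,\qquad \rho_{\rm InfoSFT}\le\frac{\operatorname{logit}\tau-\operatorname{logit}d}{\operatorname{logit}\bar p-\operatorname{logit}d}.$$
*The bounds for SFT, DFT and InfoSFT hold even on instances with $\bar p(q)\equiv\bar p$, and even with the projected rule in place of the oracle.*

The best weighting shape therefore depends on the budget, contrary to Remarks 2.2 and 4.4 of Sabbaghi et al. The proposition concerns one-parameter families, and makes no claim about tuning a scale and a shift jointly.

**Remark 3.6.** The calibration hypothesis for strict dominance in Theorem 3.1(b) cannot be dropped. Appendix A.4 gives an instance on which rescaled DFT has both a larger gain and a smaller cost than InfoSFT.

## 4 Conclusion

In the one-step proximal model, near-oracle weighting is possible exactly when the KL budget is large compared with the base likelihood of the demonstrations. We found the optimal ratio above, at and below this threshold. Attaining it requires the shape of the weights to change with the budget. The results concern updates in distribution space, and we have not tested the rules on models with shared parameters.

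## A Proofs

### A.1 Preliminary Estimates

We have
$$\phi(v)=\int_0^vte^t\,dt=\sum_{k\ge2}\frac{(k-1)v^k}{k!}.$$
Hence $v^2/2\le\phi(v)\le e^vv^2/2$, and $\phi(v)\le v^2$ for $v\le1$. The first three terms of the series give $\phi(v)/v^3\ge\frac1{2v}+\frac13+\frac v8$, so $\kappa\ge5/6$. The function $\psi$ is increasing and concave, with $\psi(t)\sim\sqrt{2t}$ as $t\to0$.

The integral also gives $\phi(a+h)\ge e^a\phi(h)$ for $a,h\ge0$. This has two consequences:
$$\psi(zt)\le\psi(t)+\log z\qquad(z\ge1),\tag{A.1}$$
$$\phi(v)\le z\phi(\ell)\ \Longrightarrow\ v\le\ell+\Big(\frac{z\ell^2}{2\kappa}\Big)^{1/3}\qquad(v,\ell,z\ge0).\tag{A.2}$$
For (A.1), take $a=\log z$ and $h=\psi(t)$. For (A.2), if $v>\ell$ then
$$\kappa(v-\ell)^3\le\phi(v-\ell)\le e^{-\ell}z\phi(\ell)\le z\ell^2/2.$$

Next, $\mathrm{kl}(r,q)=\int_q^r\frac{r-t}{t(1-t)}\,dt$. This gives $\mathrm{kl}(r,q)\ge(q-r)^2/(2q)$ for $r\le q$, and
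$$q\,\phi\big(\log\tfrac rq\big)\le\mathrm{kl}(r,q)\le\frac{q\,\phi(\log\frac rq)}{1-r}\qquad(r\ge q).\tag{A.3}$$
Directly from the definition, we also have $\mathrm{kl}(r,q)\le r\log(r/q)$ for $r\ge q$.

**Lemma A.1.** *Let $q\le d$ and $\tau_c=r_c(d)$. Then*
$$\frac{r_c(q)}q\ge\frac{\tau_c}d,\qquad\frac{1-r_c(q)}{1-q}\ge\frac{1-\tau_c}{1-d},\qquad r_c(q)\le\tau_c .$$

*Proof.* By joint convexity of $\mathrm{kl}$, the functions
$$q\mapsto\mathrm{kl}\Big(\frac{q\tau_c}d,\,q\Big)\qquad\text{and}\qquad q\mapsto\mathrm{kl}\Big(1-\frac{(1-q)(1-\tau_c)}{1-d},\,q\Big)$$
are convex. Both equal $c$ at $q=d$. The first vanishes as $q\to0$, so it is at most $c$ on $(0,d]$. The second vanishes as $q\to1$, so it is at least $c$ on $(0,d]$. Since $\mathrm{kl}(\cdot,q)$ increases on $[q,1)$, the first two claims follow. The second claim implies the third. ∎

**Lemma A.2.** *Suppose $q\le d$ and $K(s)\le B$, and put $v=\log^+(s/q)$. Then*
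$$\mathbb E[q\phi(v)]\le B,\qquad G(s)\le\mathbb E[pv]+\frac{\sqrt{2dB}}{1-d}.\tag{A.4}$$
*For an event $E$ and a level $c>0$, put $\ell=\log(r_c(q)/q)$ and $U_E=\mathbb E[p\ell;E]$. Then*
$$\mathbb E[pv;E]\le U_E+\Big(\frac{B}{2\kappa(1-\tau_c)c}\Big)^{1/3}U_E^{2/3}.\tag{A.5}$$

*Proof.* The first bound follows from (A.3). For the second, note that
$$(1-p)\log\frac{1-s}{1-q}\le\frac{(q-s)_+}{1-d}\le\frac{\sqrt{2d\,\mathrm{kl}(s,q)}}{1-d},$$
and apply Jensen's inequality.

By (A.3) and Lemma A.1, $\phi(v)\le z\phi(\ell)$ with $z=\mathrm{kl}(s,q)/((1-\tau_c)c)$. Since $p\le p^{2/3}$, (A.2) gives
$$pv\le p\ell+\Big(\frac z{2\kappa}\Big)^{1/3}(p\ell)^{2/3}.$$
Hölder's inequality now yields (A.5). ∎

### A.2 The Two Rules

**Proof of Theorem 3.1.** **(a)** Let $u=\operatorname{logit}r-\operatorname{logit}q$, which is the derivative of $\mathrm{kl}(\cdot,q)$ at $r$. For any $s\in(0,1)$,
$$\begin{aligned}
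g(p,q,s)-g(p,q,r)-\mathrm{kl}(p,m)
&=p\log\frac{ms}{pr}+(1-p)\log\frac{(1-m)(1-s)}{(1-p)(1-r)}\\
&\le\frac{ms}r+\frac{(1-m)(1-s)}{1-r}-1\\
&=\frac{(s-r)(m-r)}{r(1-r)}=\lambda u(s-r)\\
&\le\lambda\,[\mathrm{kl}(s,q)-\mathrm{kl}(r,q)].
\end{aligned}$$
The second line uses $\log t\le t-1$, with a term of coefficient zero read as zero. The third uses (2.1), and the fourth uses convexity.

If $K(s)\le B$, the last expression has nonpositive mean, because either $\lambda=0$ or $K(r)=B$. Finally, $\mathbb E\,\mathrm{kl}(p,\bar p)=H(\bar p)-\mathbb EH(p)$.

**(b)** The function $g$ is affine in $p$. For rules, we may therefore replace $p$ by $\bar p(q)$ and repeat the computation. If $m=\bar p(q)$, the second line is strict wherever $s\ne r$.

**(c)** By Lemma A.1 at level $\mathrm{kl}(\tau,d)$, the rule $s=q\tau/d$ costs at most $B$. It satisfies $\frac{1-s}{1-q}\ge\frac{1-\tau}{1-d}$. Hence $G^*\ge G(s)\ge g(\bar p,d,\tau)$, which is positive because $g(\bar p,d,\cdot)$ increases on $[d,\bar p]$. Since $\tau\le\bar p$,
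$$(1-\bar p)\log\frac{1-d}{1-\tau}\le\tau-d.\tag{A.6}$$
Thus $G^*\ge\bar p(\Lambda-1)$. The ratio bound follows from (a) and $H(\bar p)\le\bar p\log(e/\bar p)$. Lastly, either $\tau=\bar p$ or $B=\mathrm{kl}(\tau,d)\le d\Lambda e^\Lambda$. ∎

**Proof of Theorem 3.2.** Write $r=r_B(q)$, $\ell=\log(r/q)$ and $u=\operatorname{logit}r-\operatorname{logit}q$. By Lemma A.1, $r\le\tau$ and $u\ge\ell\ge\Lambda$.

**(a)** We have $B=ru-\log\frac{1-q}{1-r}\le ru$. The tangent inequality $\mathrm{kl}(s,q)\ge B+u(s-r)$ therefore gives
$$su\le\mathrm{kl}(s,q)+\log\frac{1-q}{1-r}\le \mathrm{kl}(s,q)+\frac r{1-\tau}.$$
Dividing by $ru$,
$$\frac sr\le\frac{\mathrm{kl}(s,q)}B+\frac1{(1-\tau)\Lambda}.$$
If $K(s)\le B$, Jensen's inequality with weights $p/\bar p$ yields
$$\mathbb E\Big[p\log\frac sr\Big]\le\bar p\log\Big(\frac1{\bar p}+\frac1{(1-\tau)\Lambda}\Big).$$
Adding $\mathbb E[(1-p)\log\frac{1-s}{1-r}]\le(1-\bar p)\log\frac1{1-\tau}$ proves (a).

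**(b)** By (A.3), $\phi(\Lambda)\le B/d\le1$. So $\Lambda\le1$ and $\tau\le1/e$. The other half of (A.3) then gives $B\le1.6\,d\Lambda^2$.

Put $U=\mathbb E[p\ell]$, so that $U\ge\bar p\Lambda\ge e^2d\Lambda$. By Lemma A.1 and (A.6),
$$G(r)\ge U-(\tau-d)\ge U-(e-1)d\Lambda\ge\tfrac34U .$$
Also $\sqrt{2dB}/(1-d)\le0.3\,U$ and $2\kappa(1-\tau)\ge1$. Lemma A.2 thus gives $G^*\le1.3\,U+U^{2/3}$. Since $\bar p\Lambda\le1$,
$$\frac{G^*}{G(r)}\le\frac43\cdot2.3\,(\bar p\Lambda)^{-1/3}\le4\Big(\frac{\bar p^2B}d\Big)^{-1/6}.\qquad∎$$

### A.3 The Optimal Ratio

Constants below may depend on $\bar p$. In the achievability arguments, all error terms are uniform over instances.

**Hard instances.** A *block* has a size $N$, a mass $w$, and a novel mass $a\le w$. On all of its prompts, the base model is uniform on the same $N$ responses, so $q=1/N$. The prompts are of two kinds:

- One *known* prompt, of mass $w-a$, on which $p^*=\pi_0$.
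- $N$ *novel* prompts, each of mass $a/N$. On the $i$-th, the expert always gives response $i$.

The block contributes $a+(w-a)q$ to $\mathbb E[p]$. Using the target $r$ throughout the block gains $a\log(r/q)-(w-a)\mathrm{kl}(q,r)$. So on a union of blocks, any feasible choice of one target $r_j$ per block satisfies
$$G\le\sum_ja_jv_j,\qquad\sum_jw_jq_j\phi(v_j)\le B,\qquad\text{where } v_j=\log^+(r_j/q_j).\tag{A.7}$$

**Proof of Remark 3.4.** Within a block, the conditional mean of $p^*$ given $y^*$ puts a fixed mass $m$ on $y^*$ and is uniform elsewhere. Suppose a learner outputs $\pi$, and let $r$ be the mean of $\pi(y^*)$ over the block. By Jensen's inequality, its mean gain on the block is at most $g(m,q,r)$. By data processing and convexity, its mean cost is at least $\mathrm{kl}(r,q)$. It is thus dominated by one target per block. Every converse below applies to all such choices of targets. ∎

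**Proof of Theorem 3.3(a).** Theorem 3.1(c) bounds $\Lambda$ from below. From above, $\Lambda\le\log(1/d)$ and $\phi(\Lambda)\le B/d$. Together these give
$$\Lambda\sim\log(\min\{B,1\}/d)\to\infty.$$

*Achievability.* If $B\le\mathrm{kl}(\bar p,d)$, use Theorem 3.2(a), noting that $1-\tau\ge1-\bar p$. Otherwise $\tau=\bar p$, the numerator in the statement is $H(\bar p)$, and we use Theorem 3.1(a). In both cases, divide by $G^*\ge\bar p(\Lambda-1)$.

*Converse.* Take one block with $q_0=1/\lceil1/d\rceil$ and novel mass $a=(\bar p-q_0)/(1-q_0)$. Define $\tau_0$ and $\Lambda_0$ like $\tau$ and $\Lambda$, with $q_0$ in place of $d$.

Lemma A.1 and the monotonicity of $\mathrm{kl}$ give $q_0\tau/d\le\tau_0\le\tau$. So $\tau_0/\tau\to1$ and $\Lambda_0=\Lambda+o(1)$. The best rule gains
$$g(\bar p,q_0,\tau_0)=\bar p\Lambda+(1-\bar p)\log(1-\tau)+o(1).$$

Fix $\varepsilon\in(0,1)$. Let the oracle leave the known prompt unchanged and use $s=(1-\varepsilon)\tau_0/\bar p$ on the novel prompts. For small $d$, its cost is at most
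$$\bar ps\log\frac s{q_0}\le(1-\varepsilon)\tau_0\Big(\Lambda_0+\log\frac1{\bar p}\Big)\le\tau_0(\Lambda_0-1)\le q_0\phi(\Lambda_0)\le B .$$
Since $(\bar p-a)\Lambda=O(d\log(1/d))$, its gain is $\bar p\Lambda+\bar p\log\frac{1-\varepsilon}{\bar p}+o(1)$. Take the ratio of the two gains and let $\varepsilon\to0$. ∎

**Proof of Theorem 3.3(b).** *Step 1: three entries suffice.* Take any $b$-profile. Let $\gamma=S/S^*$, and let $z^*$ attain $S^*$. By Lagrange duality, there is $\lambda\ge0$ such that
$$S=\lambda+\sum_j w_jV_j,\qquad V_j=\sup_{z\ge0}\,[m_j\psi(zt_j)-\lambda z].$$
Minimize the affine function
$$w'\mapsto\lambda+\sum_jw_j'\,[V_j-\gamma m_j\psi(z_j^*t_j)]$$
over $w'\ge0$ with $\sum w'_j=1$, $\sum w'_jm_j=\bar p$ and $\sum w'_jm_jz_j^*\le1$.

The value at $w$ is zero. The minimum is attained at a vertex, which has at most three nonzero coordinates. By weak duality and the feasibility of $z^*$, the profile at this vertex has ratio at most $\gamma$.

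*Step 2: achievability.* Given an instance, list the values $q_j$ of $q$, and put $w_j=\mathbb P(q=q_j)$, $m_j=\bar p(q_j)$ and $t_j=B/q_j$. This is a $(B/d)$-profile. Its values satisfy $S^*\ge S\ge\bar p\psi(B/d)$, so they are bounded away from zero.

For a feasible update, put $z=q\phi(v)/B$, with $v$ as in Lemma A.2, and put $z_j=\mathbb E[pz\mid q=q_j]/m_j$. Then $\sum w_jm_jz_j\le1$. Jensen's inequality within each class gives $\mathbb E[pv]\le\sum w_jm_j\psi(z_jt_j)$. By (A.4), $G^*\le(1+o(1))S^*$.

Now let $z$ attain $S$, and cap each $z_j$ at $d^{-1/2}$. By (A.1), this lowers the objective by at most $\sum w_j\log^+(z_j\sqrt d)\le\sqrt d$. Give class $j$ the level $Bz_j=O(\sqrt d)$.

This rule is feasible, and all of its targets are $o(1)$ by Pinsker's inequality. By (A.3) and the concavity of $\psi$, we have $\log(r_j/q_j)\ge(1-o(1))\psi(z_jt_j)$. The second term of $g$ is at least $-o(1)$. So the rule gains at least $(1-o(1))S$.

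Finally, multiplying all $t_j$ by $bd/B\to1$ gives a $b$-profile. By concavity, this changes $S$ and $S^*$ by factors $1+o(1)$. Hence $\liminf\rho\ge\rho_0(b)$.

*Step 3: converse.* Fix a $b$-profile. Take blocks of size $\lceil t_j/(bd)\rceil$, mass $w_j$ and novel mass $\sigma w_jm_j$. Here $\sigma=1-O(d)\le1$ is chosen so that $\mathbb Ep=\bar p$. Then $q_j\le d$ and $B/q_j\to t_j$.

By (A.7), every rule gains at most $S+o(1)$. The oracle can give level $Bz_j^*$ to the novel prompts of block $j$ and leave the known prompts unchanged. By (A.3), this gains $S^*-o(1)$. Hence $\limsup\rho\le\rho_0(b)$.

*Step 4: the value.* The one-entry profile $(1,\bar p,b)$ gives
$$\rho_0(b)\le1/R<1,\qquad R:=\psi(b/\bar p)/\psi(b).$$
For any profile, $z\equiv1$ gives $S\ge U:=\sum w_jm_j\psi(t_j)\ge\bar p\psi(b)$. By (A.2) and Hölder's inequality, $S^*\le U+U^{2/3}$. So $\rho_0(b)>0$.

Now suppose $\psi(b)\ge4\log(2/\bar p)/\log(1/\bar p)$. Put
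$$\lambda=b\psi'(b/\bar p),\qquad F(t)=\max_{z\ge0}\,[\psi(zt)-\lambda z]=\max_{v\ge0}\,[v-\lambda\phi(v)/t].$$
At $t=b$ the maximizer is $z=1/\bar p$, so $F(b)=R\psi(b)-\lambda/\bar p$.

It suffices to show that $F'\le R\psi'$ on $[b,\infty)$. Indeed, this gives $\psi(zt)\le R\psi(t)+\lambda(z-1/\bar p)$ for all $t\ge b$ and $z\ge0$. Summing with weights $w_jm_j$ then yields $S^*\le RU\le RS$.

Let
$$\chi(v)=\frac{\phi(v)}{\phi'(v)}=1-\int_0^1e^{-vy}\,dy.$$
Then $0<\chi'(v)\le v^{-2}$, and $\frac12\le\chi(v)\le1$ for $v\ge2$. Since $t\psi'(t)=\chi(\psi(t))$ and $\psi(b)>2$, we obtain
$$\frac{\bar p}2\le\lambda\le1,\qquad R\ge1+\frac{\log(1/\bar p)}{2\psi(b)}.$$

Fix $t\ge b$ and put $\ell=\psi(t)$. The maximizer $v$ in $F(t)$ satisfies $ve^v=t/\lambda\le\ell e^\ell/\lambda$, so $v\le\ell+\log(2/\bar p)$. Also $tF'(t)=\lambda\phi(v)/t=\chi(v)$. Therefore
$$\frac{F'(t)}{\psi'(t)}=\frac{\chi(v)}{\chi(\ell)}\le1+\frac{2\log(2/\bar p)}{\psi(b)^2}\le R.\qquad∎$$

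**Proof of Theorem 3.3(c).** Here we write $b=B/d$, so $b\to0$.

*Achievability.* Put $M=b^{-1/6}$ and $\delta=M^{-1/4}$. Call $\{q>d/M\}$ the *head* and its complement the *tail*. Let $\omega$ be the probability of the head.

Every level $c$ used below is within constant factors of $B$, so $\tau_c=d(1+O(\sqrt b))$ by (A.3). Write $\ell=\log(r/q)$. Since $Mb\to0$, (A.3) gives
$$\ell\ge(1-o(1))\sqrt{2c/d}\ \text{ everywhere},\qquad\ell\ge(1-o(1))\sqrt{2Mc/d}\ \text{ on the tail}.\tag{A.8}$$
In particular, $U:=\mathbb E[p\ell]$ is at least a constant times $\sqrt b$. By Lemma A.1,
$$G(r)\ge U-O(d\sqrt b)=(1-o(1))U.$$
The error term in (A.4) is also $O(d\sqrt b)$.

*Case 1: $\omega<\bar p-\delta$.* Use the uniform rule. Since $\mathbb E[p;\text{tail}]\ge\delta$ and $\delta\sqrt M\to\infty$, (A.8) gives $U/\sqrt b\to\infty$. By Lemma A.2,
$$G^*/G(r)=O(1+U^{-1/3})=o(b^{-1/6}),$$
which is better than required.

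*Case 2: $\omega\ge\bar p-\delta$.* Let $D=\max\{y(1-y)^2:\bar p-\delta\le y\le1\}$, so that $D\to w_\star(1-w_\star)^2$. Use the levels
$$c_1=\frac B{3\omega}\ \text{ on the head},\qquad c_2=\frac{2B}3\sqrt{\frac\omega D}\ \text{ on the tail}.$$
The cost is $\omega c_1+(1-\omega)c_2\le B$, and $c_1c_2^2=4B^3/(27D)$.

Put $A=\bar p\sqrt{2c_1/d}$ and $T=\mathbb E[p\ell;\text{tail}]$. On the tail, (A.8) gives $\sqrt{2c_1/d}=o(\ell)$, and hence $\ell\ge(1-o(1))(\sqrt{2c_1/d}+\ell)$. Combining this with (A.8) on the head,
$$G(r)\ge(1-o(1))(A+T).$$

For a feasible update, $\phi(v)\ge v^2/2$ gives $\mathbb E[pv;\text{head}]\le\sqrt{2Mb}$. Applying (A.5) on the tail,
$$G^*\le O(\sqrt{Mb})+T+(1+o(1))\Big(\frac B{2\kappa c_2}\Big)^{1/3}T^{2/3}.$$
By the AM–GM inequality, $A+T\ge3(AT^2/4)^{1/3}$. Since $\sqrt M=o(b^{-1/6})$,
$$\frac{G^*}{G(r)}\le O(\sqrt M)+\frac{1+o(1)}3\Big(\frac{2B}{\kappa c_2A}\Big)^{1/3}=(1+o(1))\Big(\frac D{54\kappa^2\bar p^2b}\Big)^{1/6}.$$

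*Converse.* Write $w=w_\star$, and let $v_0$ attain $\kappa$. Define $a_2$ by
$$a_2^3=\frac{2\bar p^2(1-w)\,b}{w\,\phi(v_0)}.$$
Take two blocks:

- The first has size $\lceil1/d\rceil$, mass $w$ and novel mass $a_1$.
- The second has size $\lceil a_2\phi(v_0)/B\rceil$, mass $1-w$ and novel mass $a_2$.

Then $a_2\to0$, $q_1\sim d$, $q_2=o(d)$ and $B/(a_2q_2)\to\phi(v_0)$. The requirement $\mathbb Ep=\bar p$ reads
$$a_1(1-q_1)=\bar p-wq_1-a_2-(1-w-a_2)q_2.$$
It gives $a_1\to\bar p$. It also gives $a_1\le w$, because $\bar p\le w$.

By (A.7), $\phi(v)\ge v^2/2$ and the Cauchy–Schwarz inequality, every rule gains at most
$$\Big[2B\Big(\frac{a_1^2}{wq_1}+\frac{a_2^2}{(1-w)q_2}\Big)\Big]^{1/2}=(1+o(1))\sqrt{\frac{6\bar p^2b}w}.$$

For fixed small $\varepsilon>0$, let the oracle use the target $q_2e^{v_0-\varepsilon}$ on the novel prompts of the second block and change nothing else. By (A.3), this is feasible for small $d$. So $G^*\ge(1-o(1))a_2v_0$, and
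$$\rho^6\le(1+o(1))\frac{(6\bar p^2b/w)^3}{a_2^6v_0^6}=(1+o(1))\frac{54\kappa^2\bar p^2b}{w(1-w)^2}.\qquad∎$$

### A.4 Existing Rules

**Proof of Proposition 3.5.** Each family contains the null update $\eta=0$, so each ratio is nonnegative. For $u\ge0$,
$$g=pu-\log(1-q+qe^u)\le\min\Big\{pu,\ \log\frac1q-(1-p)u\Big\}.\tag{A.9}$$

Take a block of size $1/d$ and mass $1-\varepsilon$, and a block of size $N$ and mass $\varepsilon$. Choose the novel masses so that $\bar p(q)=\bar p$ on both. By Theorem 3.1(b), the projected rule gains at least as much as any feasible rule on this instance.

*DFT and InfoSFT.* Fix a small $\varepsilon>0$ and let $N\to\infty$. Feasibility forces the target on the first block to be at most $\tau'=r_{B/(1-\varepsilon)}(d)$.

For DFT this bounds $\eta$, so its gain is $O(1)$ by (A.9). For InfoSFT it gives
$$\eta\le\eta':=\frac{\operatorname{logit}\tau'-\operatorname{logit}d}{\operatorname{logit}\bar p-\operatorname{logit}d},$$
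so its gain is at most $\eta'\varepsilon\bar p\log N+O(1)$.

In contrast, consider the rule with target $B/\log N$ on the second block and no change on the first. It is feasible and gains $(1-o(1))\varepsilon\bar p\log N$. Let $N\to\infty$, and then $\varepsilon\to0$, so that $\tau'\to\tau$.

*SFT.* Take $\varepsilon=N^{-1/2}$. By (A.9), for large $N$ and every $\eta\ge0$, the gain is at most
$$\frac{\eta\bar p}d+\varepsilon\big(\log N-(1-\bar p)\eta N\big)\le\frac{\log N}{\sqrt N}.$$
The feasible rule $q\tau/d$ gains at least $g(\bar p,d,\tau)>0$ for every $N$.

*Floor.* Take instead an entirely novel block of size $1/d$ and mass $w$, and an entirely known block of size $N$ and mass $1-w$, where $w+(1-w)/N=\bar p$. For large $N$, the cost on the second block forces $\eta<d$. The first block is then unchanged, and the gain on the second is nonpositive. ∎

**Proof of Remark 3.6.** Use the last instance, with any $N>1/d$. InfoSFT has target $\bar p$ on both blocks. DFT with $\eta=\operatorname{logit}\bar p-\operatorname{logit}d$ has target $\bar p$ on the novel block, and a target strictly between $1/N$ and $\bar p$ on the known block. It therefore gains strictly more and costs strictly less. ∎
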